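\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sz}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\named}[2]{\par\medskip\noindent\textbf{#1} (\textbf{#2}).}
\newcommand{\pf}{\par\smallskip\noindent\textsc{Proof}: }
\newcommand{\qed}{\hspace*{\fill}$\square$\par\medskip}

\begin{document}

\title{Codes on Graphs: Realizations with Minimal Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear or group realization on a cycle-free graph is minimal if and only if it is trim and proper. This paper extends that theorem to every finite connected graph, with ``is minimal'' replaced by ``has a minimal finite connected cover.'' On a cycle-free graph these two properties coincide. We show that a realization over any field, or over finite abelian groups, has a minimal cover if and only if it is observable, controllable, strictly trim and strictly proper. (In the group case, minimality is among all realizations, with or without group structure.) The cover may be chosen to have arbitrarily large girth, to satisfy a state space theorem on a system of cuts, and to minimize total and maximum state complexity simultaneously. For linear realizations the criterion can be tested with polynomially many field operations. We also show that, for group realizations, trimness and properness alone characterize minimality when configuration counts on all finite covers must be preserved up to scale.
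\end{abstract}

\section{Introduction}

Graphical realizations of codes with state variables go back to Wiberg, Loeliger and K\"otter \cite{WLK}, and were put into normal form by Forney \cite{F01}. Their central structure theorem is that a linear or group realization on a cycle-free graph is minimal if and only if its constraint codes are trim and proper, in which case each state space is a quotient determined by the code. It was proved by Forney and Gluesing-Luerssen \cite{FGL}, and rederived by Forney \cite{F14} within a general theory of fragments.

On graphs with cycles, several necessary conditions for minimality are known. A minimal linear realization is trim, proper, observable and controllable \cite{FGL}, and both it and its dual are state-trim \cite{K02,GLF,F14}. These conditions are not sufficient \cite{GLF}. For a single cycle, Koetter and Vardy \cite{KV} found a small class of linear trellises that contains all minimal ones, Gluesing-Luerssen and Forney \cite{GLF} gave criteria for local irreducibility, and Conti and Boston \cite{CB} classified nonmergeable one-to-one trellises by the codes of their covers. For general graphs, minimality is usually certified by a cut-set bound \cite{WLK,F01,HC,Ka}, when one happens to be tight.

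In this paper we obtain a necessary and sufficient condition on every finite connected graph, by asking when a realization has a minimal finite \emph{cover}. Covers are familiar in coding: long tail-biting trellises cover a single period of a convolutional encoder, and protograph codes are covers of a small Tanner graph. Minimality keeps its ordinary meaning here. One cover realizes one code, and it is compared with the other realizations of that code on the covering graph, which need not be covers of anything.

Our main theorem concerns a linear or finite abelian group realization $\RR$, and has two parts.
\begin{itemize}
\item (\textbf{Criterion}) $\RR$ has a minimal finite cover if and only if it is observable, controllable, \emph{strictly trim} and \emph{strictly proper}. The last two conditions are counting inequalities, defined in Section 3.
\item (\textbf{State spaces}) In that case there are covers of arbitrarily large girth whose edges are evenly covered by cuts on which the cut-set bound is an equality.
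\end{itemize}
In the group case, competing realizations are not required to have a group structure. A cycle-free graph has no connected cover but itself, and on such a graph the four conditions reduce to trimness and properness. The theorem of \cite{FGL,F14} is therefore the cycle-free case of ours. On a cyclic graph, our theorem does not decide whether $\RR$ itself is minimal, and we give no useful general bound on the degree of the cover.

Sections 2 and 3 set up notation, introduce the strict conditions, and give a test for them. Section 3 also shows that strictness passes to covers, using the supermodularity argument that Friedman \cite{Fr} devised for the maximum excess of a sheaf on a graph.

Section 4 proves necessity, using the local reductions of \cite{K02,FGL}, and identifies cuts on which the cut-set bound is tight.

Section 5 is the heart of the paper. It constructs a cover that remains observable and controllable when any one edge is cut open. A tower of abelian covers makes the offending edges rare, and a splicing argument eliminates those that are left.

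Section 6 proves the main theorem and applies it to parity-check realizations. The cuts used there are modelled on the walls in homology covers of Arzhantseva, Guentner and \v{S}pakula \cite{AGS}. Section 7 explains what trimness and properness alone mean on a cyclic graph.

\section{Realizations and covers}

In this section we fix notation. We use the duality theory of \cite[Sections 3--4]{F14}.

\subsection{Realizations}

Let $G$ be a finite connected graph. Parallel edges are allowed, but each edge $e$ joins two distinct vertices, a tail $e^-$ and a head $e^+$. A \emph{realization} $\RR$ on $G$ consists of a state space $\SSS_e$ for each edge, a possibly trivial symbol space $\A_v$ for each vertex, and constraint codes $\CC_v\subseteq \A_v\times\prod_{e\ni v}\SSS_e$. Its \emph{code} $\CC$ is the set of symbol configurations that extend to configurations satisfying all constraints.

In a \emph{linear} realization these are finite-dimensional vector spaces over an arbitrary field $\F$. In a \emph{group} realization they are finite abelian groups. We write $\sz{X}$ for $\dim X$ in the first case and $\log_2|X|$ in the second, and in the linear case ``subgroup'' means ``subspace.'' Passing to a proper subgroup lowers $\sz{\cdot}$ by at least 1. We put $\sigma=\max_e\sz{\SSS_e}$.

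The projection and cross-section of a code $C$ on $X$ are written $C_{|X}$ and $C_{:X}$. The realization is \emph{trim} if $(\CC_v)_{|\SSS_e}=\SSS_e$, and \emph{proper} if $(\CC_v)_{:\SSS_e}=0$, for all $v$ and all $e\ni v$.

A \emph{competitor} of $\RR$ is a realization $\RR'$ of the same code on the same graph, with the same symbol spaces at the same vertices. In the linear case competitors are linear. In the group case their state spaces may be any finite sets, and their constraints any subsets. We call $\RR$ \emph{minimal} if no competitor has $\sz{\SSS'_e}\le\sz{\SSS_e}$ for all $e$, with strict inequality for some $e$.

\subsection{Words and defects}

A \emph{word} of $\RR$ is an element $b\in\prod_v\CC_v$. It has two values $b_e^-$ and $b_e^+$ on each edge, and its \emph{syndrome} is $\delta b(e)=b_e^+-b_e^-$. It has a \emph{defect} at $e$ if $\delta b(e)\ne0$, and is \emph{valid} if it has no defects. A word is \emph{hidden} if all its symbols are zero. Thus the hidden words form the group $\prod_vD_v$, where $D_v$ is the cross-section of $\CC_v$ on $\prod_{e\ni v}\SSS_e$.

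We call a set $X$ of edges \emph{removable} for $\RR$ if the only hidden word with no defects outside $X$ is zero. Subsets of removable sets are removable. An edge $e$ is removable if $\{e\}$ is. The realization is \emph{observable} if the empty set is removable.

The dual realization $\RR^\circ$ has the constraint codes $\CC_v^\perp$, with the sign of each dual state inverted at the tail of its edge, and it realizes $\CC^\perp$ \cite{F01}. It is proper if and only if $\RR$ is trim. We call $\RR$ \emph{controllable} if $\RR^\circ$ is observable. If $b$ is a word of $\RR$, $\hat b$ is a word of $\RR^\circ$, and one of them is hidden, then summing the local orthogonality relations gives
\begin{equation}\label{orth}
\sum_e\left(\inner{\hat b_e^+}{b_e^+}-\inner{\hat b_e^-}{b_e^-}\right)=0.
\end{equation}

The \emph{product} of two realizations on $G$ is formed by taking direct products of corresponding alphabets and constraint codes. A set is removable for $\RR\times\RR^\circ$ if and only if it is removable for both factors.

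\subsection{Covers}

A \emph{cover} $H$ of $G$ of degree $m$ is given by a permutation $\pi_e$ of $\{1,\dots,m\}$ for each edge. Its vertices are the pairs $(v,i)$, and its edge $(e,i)$ runs from $(e^-,i)$ to $(e^+,\pi_e(i))$. We say that $(e,i)$ lies \emph{over} $e$. All covers in this paper are finite. A cover of a cover of $G$ is a cover of $G$, and so is a connected component of a cover.

Copying the alphabets and constraints of $\RR$ onto $H$ gives a realization $\RR_H$, which we call a cover of $\RR$. Its dual is $(\RR^\circ)_H$. When $\RR$ is understood, we speak of words on $H$, and call $H$ observable if $\RR_H$ is.

If $H'$ covers $H$, then a word on $H$ can be \emph{pulled back} to $H'$ by copying it. A word on $H'$ can be \emph{pushed forward} to $H$ by summing over the vertices above each vertex. Both operations preserve hiddenness and commute with $\delta$.

\section{Strict trimness and properness}

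In this section we strengthen trimness and properness in a way that makes no difference on cycle-free graphs.

\subsection{Definitions}

A \emph{family} $T$ is a choice of subgroups $T_e\subseteq\SSS_e$, one for each edge. Put $D_v(T)=D_v\cap\prod_{e\ni v}T_e$. We call $\RR$ \emph{strictly proper} if
\begin{equation}\label{strict}
\sum_v\sz{D_v(T)}<\sum_e\sz{T_e}\qquad\text{for every family }T\ne0,
\end{equation}
and \emph{strictly trim} if $\RR^\circ$ is strictly proper. Inequality (\ref{strict}) says that hidden words with values in $T$ have fewer degrees of freedom than there are validity checks on them.

\named{Lemma}{strictness}
(a) A strictly proper realization is proper.
(b) A proper cycle-free realization is strictly proper and observable.
(c) A product of two strictly proper realizations is strictly proper.

\pf (a) If $(\CC_v)_{:\SSS_e}\ne0$, take $T_e$ to be this cross-section, and $T_f=0$ for $f\ne e$. Then $\sz{D_v(T)}=\sz{T_e}$, which violates (\ref{strict}).

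(b) Choose $e$ with $T_e\ne0$. At each vertex, mark the edge that leads toward $e$, marking $e$ itself at both of its ends. By properness, $D_v(T)$ embeds in the product of the $T_f$ over the unmarked edges at $v$. Every edge other than $e$ is unmarked at exactly one end, so $\sum_v\sz{D_v(T)}\le\sum_{f\ne e}\sz{T_f}$. Also, by properness, the edges on which a valid hidden word is nonzero form a subgraph with no vertex of degree 1. In a cycle-free graph such a subgraph has no edges.

(c) Given a family $T$ for the product, let $T'$ consist of the cross-sections of the $T_e$ on the first factor, and $T''$ of their projections on the second. Then $\sz{T_e}=\sz{T'_e}+\sz{T''_e}$. Projecting $D_v(T)$ on the second factor gives $\sz{D_v(T)}\le\sz{D'_v(T')}+\sz{D''_v(T'')}$, where $D'_v$ and $D''_v$ belong to the two factors. If $T\ne0$, then $T'\ne0$ or $T''\ne0$, and (\ref{strict}) follows. \qed

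By (a), (b) and their duals, a cycle-free realization is observable, controllable, strictly trim and strictly proper if and only if it is trim and proper.

\subsection{A test for strictness}

For an observable realization, (\ref{strict}) can be decided without searching over families. The following iteration resembles the Wong sequences used in \cite{IKQS}. Let $t1_e$ denote the syndrome that equals $t$ at $e$ and zero elsewhere. Start with $T^0_e=\SSS_e$, and put
$$T_e^{k+1}=\Big\{t\in T_e^k:\ t1_e\in\delta\Big(\prod_vD_v(T^k)\Big)\Big\}.$$
The families decrease, and reach a limit $T^\infty$ after at most $\sum_e\sz{\SSS_e}$ steps.

\named{Theorem}{strictness test}
An observable realization is strictly proper if and only if $T^\infty=0$.

\pf By observability, $\delta$ maps $\prod_vD_v(T)$ injectively into $\prod_eT_e$. Thus (\ref{strict}) fails at $T\ne0$ exactly when this map is onto. By induction, a family for which it is onto is contained in every $T^k$. The limit $T^\infty$ is itself such a family. \qed

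In the linear case, each step solves linear equations. Hence observability, controllability, strict trimness and strict properness can be tested together with a number of field operations polynomial in the size of $G$ and the dimensions of the alphabets.

\subsection{Strictness on covers}

A family on a cover may assign different subgroups to different edges over $e$. The next lemma handles such families by Friedman's argument \cite[Section 1.6]{Fr}.

\named{Lemma}{uniform strictness}
If $\RR$ is strictly proper, then there is a $\theta\in[0,1)$ such that, for every cover $H$ and every family $T$ on $H$,
$$\sum_{v\in V(H)}\sz{D_v(T)}\le\theta\sum_{e\in E(H)}\sz{T_e}.$$

\pf The two sides of (\ref{strict}) take finitely many values, so some $\theta\in[0,1)$ works on $G$.

Let $H$ have degree $m$ and permutations $\pi_e$. Let $\tilde H$ have vertices $(v,\gamma)$, where $\gamma$ ranges over all permutations of $\{1,\dots,m\}$, and edges from $(e^-,\gamma)$ to $(e^+,\pi_e\gamma)$. The map $(v,\gamma)\mapsto(v,\gamma(1))$ makes $\tilde H$ a cover of $H$. Pulling a family back multiplies both sides by $(m-1)!$, so it suffices to treat $\tilde H$. Right multiplication acts on $\tilde H$ by automorphisms, transitively on the edges over each edge of $G$.

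Let $\Phi(T)$ be the left side minus the right side. Since
$$D_v(T\cap T')=D_v(T)\cap D_v(T'),\qquad D_v(T+T')\supseteq D_v(T)+D_v(T'),$$
we have $\Phi(T+T')+\Phi(T\cap T')\ge\Phi(T)+\Phi(T')$. Now $\Phi$ takes finitely many values, and by this inequality a sum of maximizers is a maximizer. The sum of all translates of one maximizer is invariant, and hence is pulled back from $G$. Therefore $\max\Phi\le0$. \qed

\section{Removable edges and minimality}

In this section we show that minimality forces single edges to be removable. In the other direction, removability of a whole cut gives a tight lower bound on every competitor.

\subsection{Necessary conditions}

The reductions in the following proof are those of \cite{K02,FGL}. Where the linear argument uses a complementary subspace, the group argument uses coset representatives, which is why we allow competitors without group structure.

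\named{Lemma}{minimal $\Rightarrow$ removable}
If $\RR$ is minimal, then every edge is removable for $\RR$ and for $\RR^\circ$.

\pf Suppose that $c\ne0$ is a hidden word of $\RR$ with no defect outside $e$.

If $\delta c(e)=t\ne0$, merge $\SSS_e$ to $\SSS_e/\langle t\rangle$. A valid word of the merged realization comes from a word of $\RR$ whose syndrome is a multiple of $t1_e$. Subtracting a multiple of $c$ makes that word valid without changing its symbols, so the code is unchanged.

If $c$ is valid, choose an edge $f$ on which it has a value $t\ne0$. Restrict $\SSS_f$ to a set of representatives modulo $\langle t\rangle$, taken to be a subspace in the linear case. Adding a multiple of $c$ moves the state of any valid word into this set, so again the code is unchanged.

Now suppose that $\hat c\ne0$ is a hidden word of $\RR^\circ$ with no defect outside $e$.

If $\delta\hat c(e)=\hat t\ne0$, then by (\ref{orth}) every valid word of $\RR$ has its state on $e$ in $\langle\hat t\rangle^\perp$. We may trim $\SSS_e$ to this proper subgroup.

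If $\hat c$ is valid, choose $f$ on which it has a value $\hat t\ne0$, and put $N=\langle\hat t\rangle^\perp$. By (\ref{orth}), a word $b$ of $\RR$ with no defect outside $f$ has $\delta b(f)\in N$. Let $\rho:\SSS_f\to N$ be injective on each coset of $N$, and take it to be a linear projection in the linear case. Then $\rho(b_f^+)=\rho(b_f^-)$ implies $b_f^+=b_f^-$. So we may replace the state on $f$ by its image under $\rho$ at both ends.

In all four cases one state space shrinks, and the others and the code stay the same. \qed

\named{Lemma}{descent}
If every edge of some cover $H$ is removable for $\RR_H$, then $\RR$ is observable and strictly proper.

\pf We may assume that $G$ has an edge. A valid hidden word on $G$ pulls back to one on $H$, and so is zero.

Let $T$ be a family on $G$ with $T_e\ne0$, and pull it back to $H$, which has degree $m$. Let $\tilde e$ lie over $e$. As $\tilde e$ is removable, a hidden word on $H$ with values in $T$ is determined by its syndromes on the other edges. Hence
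$$m\sum_v\sz{D_v(T)}\le m\sum_f\sz{T_f}-\sz{T_e},$$
where the sums are over $G$. This implies (\ref{strict}). \qed

\subsection{State space theorem for removable cuts}

For a vertex set $U$, let $\partial U$ be the set of edges with exactly one end in $U$. Write $\A_U=\prod_{v\in U}\A_v$ and $\SSS_{\partial U}=\prod_{e\in\partial U}\SSS_e$.

\named{Lemma}{removable cuts}
If $\partial U$ is removable for $\RR\times\RR^\circ$, then
\begin{equation}\label{sst}
\SSS_{\partial U}\cong\CC_{|\A_U}/\CC_{:\A_U}.
\end{equation}
Whenever (\ref{sst}) holds, every competitor satisfies $\sum_{e\in\partial U}\sz{\SSS'_e}\ge\sum_{e\in\partial U}\sz{\SSS_e}$.

\pf The constraints in $U$ realize a code $\CC^U\subseteq\A_U\times\SSS_{\partial U}$. A configuration that satisfies them and has zero symbols extends by zero to a hidden word with no defects outside $\partial U$, and so is zero. Thus $\CC^U$ is proper at $\SSS_{\partial U}$. The constraints of $\RR^\circ$ in $U$ realize $(\CC^U)^\perp$, up to signs. The same argument and projection/cross-section duality therefore show that $\CC^U$ is trim at $\SSS_{\partial U}$.

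It follows that $\CC^U$ is the graph of a homomorphism from $(\CC^U)_{|\A_U}$ onto $\SSS_{\partial U}$, with kernel $(\CC^U)_{:\A_U}$. The code realized by the complement of $U$ is likewise trim and proper at $\SSS_{\partial U}$. Its trimness gives $(\CC^U)_{|\A_U}=\CC_{|\A_U}$, and its properness gives $(\CC^U)_{:\A_U}=\CC_{:\A_U}$. This proves (\ref{sst}).

The last assertion is the cut-set bound \cite{WLK,F01}. If two valid words of a competitor agree on $\partial U$, then their parts in $U$ may be exchanged, so their symbols in $U$ agree modulo $\CC_{:\A_U}$. Thus the state configurations that occur on $\partial U$ map onto $\CC_{|\A_U}/\CC_{:\A_U}$, by a map that is linear in the linear case. \qed

\section{Constructing covers}

Throughout this section, $\QQ$ is an observable and strictly proper realization on a graph $G$ with at least one edge. Words, removability and $\sigma$ refer to $\QQ$ and its covers. Our aim is the converse of the descent lemma.

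\subsection{Grid covers}

Given a cover $H$, a function $w:E(H)\to\Z$ and an integer $L\ge1$, the \emph{cyclic cover} $H_{w,L}$ has vertices $(v,i)$ for $i\in\Z_L$. Its edge $(e,i)$ runs from $(e^-,i)$ to $(e^+,i+w(e))$.

\named{Lemma}{cyclic covers}
If $X$ is removable in $H$, then its preimage is removable in $H_{w,L}$ for all sufficiently large primes $L$.

\pf In the linear case, write a hidden word on $H_{w,L}$ as $c(z)=\sum_ic^iz^i$ modulo $z^L-1$, where each $c^i$ is a hidden word on $H$. Its syndromes over $e$ are the coefficients of $z^{-w(e)}c_e^+(z)-c_e^-(z)$. Requiring these to vanish for $e\notin X$ gives a system $M(z)c(z)=0$, where $M$ is a matrix of Laurent polynomials that does not depend on $L$.

Since $X$ is removable, $M(1)$ has full column rank. So some maximal minor $\mu(z)$ has $\mu(1)\ne0$. For all sufficiently large primes $L$, no root of $\mu$ in the algebraic closure of $\F$ is an $L$th root of unity. Then $\mu$ is invertible modulo $z^L-1$, and Cramer's rule gives $c(z)=0$.

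In the group case, a nonzero solution has a multiple of prime order $p$, where $p$ divides the order of some state space. For each of these finitely many primes, apply the linear argument to the $\F_p$-spaces of elements annihilated by $p$. \qed

Now choose a prime $L_f\ge\sigma+1$ for each edge $f$ of $H$, and let $\Gamma=\prod_f\Z_{L_f}$. The \emph{grid cover} $H'$ of $H$ has vertices $(v,x)$ for $x\in\Gamma$. Its edge $(f,x)$ runs from $(f^-,x)$ to $(f^+,x+u_f)$, where $u_f$ is the unit vector in coordinate $f$.

A grid cover is a succession of cyclic covers, one for each coordinate. Choosing the primes one after another, we can therefore ensure that \emph{the preimage of every removable set of $H$ is removable in $H'$}. We always make such a choice. In particular, $H'$ is observable if $H$ is.

If $H$ has finite girth $g$, then $H'$ has girth greater than $g$. Indeed, a cycle of length at most $g$ in $H'$ would project to a closed walk in $H$ without backtracking, which would have to be a cycle of length $g$. Such a walk uses some edge $f$ exactly once. It changes coordinate $f$ by $\pm1$, so its lift is not closed.

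\subsection{Defect groups}

Let $H$ be an observable cover. The \emph{defect group} of an edge $e$ is
$$\Delta_e(H)=\{t\in\SSS_e:\ \delta c=t1_e\text{ for some hidden word }c\text{ on }H\}.$$
The edge is removable if and only if $\Delta_e(H)=0$. If $H$ has degree $m$ over $G$, we put
$$\tau(H)=\frac1m\sum_{e\in E(H)}\sz{\Delta_e(H)}.$$
Then at most $m\tau(H)$ edges of $H$ are not removable.

A \emph{chain} of length $n$ at an edge $f$ is a sequence $(t_0,\dots,t_n)$ in $\SSS_f$ such that each pair $(t_{i-1},t_i)$ equals $(c_f^+,c_f^-)$ for some hidden word $c$ with no defect outside $f$.

\named{Lemma}{long chains}
If $H$ is observable, then all entries of a chain at $f$ of length $n\ge\sz{\SSS_f}$ lie in $\Delta_f(H)$.

\pf Let $\Lambda_k$ be the group of chains of length $k$, so that $\Lambda_0=\SSS_f$. Taking successive differences maps $\Lambda_{k+1}$ into $\Lambda_k$, and all entries of the resulting chains lie in $\Delta_f(H)$. This map is injective, because a constant chain of positive length comes from a valid hidden word and so is zero.

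Suppose that a chain of length $n$ has an entry outside $\Delta_f(H)$. Its entries are congruent modulo $\Delta_f(H)$, so they all lie outside. Its truncations then show that the map $\Lambda_{k+1}\to\Lambda_k$ is not onto for any $k\le n$. Hence $0\le\sz{\Lambda_{n+1}}\le\sz{\SSS_f}-(n+1)$, a contradiction. \qed

\named{Lemma}{contraction}
If $H$ is observable and $H'$ is a grid cover of $H$, then $\tau(H')\le\theta\tau(H)$, where $\theta$ is given by the uniform strictness lemma for $\QQ$.

\pf Let $\Delta$ be the family $(\Delta_f(H))$ on $H$. By translation symmetry, all edges of $H'$ over an edge $e$ of $H$ have the same defect group $\Delta'_e$. Take $t\in\Delta'_e$ and a hidden word on $H'$ with syndrome $t1_{(e,0)}$. Its pushforward $c$ to $H$ has $\delta c=t1_e$, so $t\in\Delta_e(H)$. We claim that all values of $c$ lie in $\Delta$.

Fix an edge $f$ of $H$, possibly $e$, and put $L=L_f$. Push the word on $H'$ forward to the cyclic cover in which only coordinate $f$ is retained. This gives hidden words $c^i$ on $H$, for $i\in\Z_L$, whose sum is $c$. On the cyclic cover the only possible defect is at $(e,0)$. So for $1\le i\le L-1$, the word $c^i$ has no defect outside $f$, and $(c^i)_f^-=(c^{i+1})_f^+$. Therefore
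$$\big((c^1)_f^+,\ (c^2)_f^+,\ \dots,\ (c^{L-1})_f^+,\ (c^0)_f^+\big)$$
is a chain of length $L-1\ge\sigma$. By the previous lemma its entries lie in $\Delta_f(H)$, and so does their sum $c_f^+$. Since $\delta c(f)\in\Delta_f(H)$, so does $c_f^-$. This proves the claim.

Consequently $\delta\big(\prod_vD_v(\Delta)\big)$ contains $\prod_e\Delta'_e$. By uniform strictness,
$$\sum_e\sz{\Delta'_e}\le\sum_v\sz{D_v(\Delta)}\le\theta\sum_e\sz{\Delta_e(H)},$$
with all sums over $H$. Dividing by the degree of $H$ gives the result. \qed

\subsection{Splicing}

Iterated grid covers make the proportion of nonremovable edges tend to zero, but the contraction lemma does not show that it reaches zero. To finish, we \emph{splice} pairs of edges over the same edge of $G$, by exchanging their heads. Splicing turns a cover of $G$ into another cover of $G$.

\named{Theorem}{removable covers}
If $\QQ$ is observable and strictly proper, then it has a cover in which every edge is removable.

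\pf \emph{Step 1: a removable set with one edge over each edge of $G$.} By the contraction lemma there is an observable cover $J$ with $\tau(J)<1$. It has a removable edge $k_e$ over every edge $e$ of $G$.

Take $G$ together with two copies of $J$ for each $e$. Write $e$ as $u\to v$, and write $k_e$ as $u_1\to v_1$ and $u_2\to v_2$ in its two copies. Replace these three edges by
$$u\to v_1,\qquad u_1\to v_2,\qquad u_2\to v.$$
Doing this for every $e$ gives a cover $K_0$, of some degree $m_0$. Let $X_0$ be the set of middle edges $u_1\to v_2$.

A hidden word with no defects outside $X_0$ restricts, on each copy of $J$, to a hidden word with no defect outside the corresponding $k_e$. So it vanishes on these copies. The outer edges have no defects, so it also vanishes at the vertices of $G$. Thus $X_0$ is removable.

\smallskip
\emph{Step 2: a supply of edges that acquire no defects.} Take iterated grid covers of $K_0$ until we reach a cover $K$ with
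$$2d(2+\sigma)\,\tau(K)\le 1/m_0,$$
where $d$ is the maximum vertex degree of $G$. Let $m$ be the degree of $K$. The preimage $X$ of $X_0$ is removable, and has $m/m_0$ edges over each edge of $G$.

Let $P=\{p_1,\dots,p_n\}$ consist of the nonremovable edges of $K$ and all edges that share a vertex with one of them. Then $n\le2dm\tau(K)$, so $(2+\sigma)n\le m/m_0$. If $n=0$ we are done, so assume $n\ge1$.

Let $W$ be the group of hidden words with no defects outside $P\cup X$. As $X$ is removable, such a word is determined by its syndromes on $P$. Hence $\sz{W}\le\sigma n$. Start with $I=\emptyset$. As long as some word in $W$ has no defect in $I$ but has a defect at an edge of $X\setminus P$, add that edge to $I$. Each addition strictly shrinks the subgroup of words in $W$ with no defect in $I$, so the process stops with $|I|\le\sigma n$. The set $Y=X\setminus(P\cup I)$ then has the following property:
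\begin{equation}\label{star}
\text{a hidden word on $K$ with no defects outside $P\cup Y$ has no defects in $Y$.}
\end{equation}
Over each edge of $G$, the set $Y$ has at least $m/m_0-(1+\sigma)n\ge n$ edges. So we can choose distinct $y_1,\dots,y_n\in Y$ with $y_k$ and $p_k$ over the same edge of $G$.

\smallskip
\emph{Step 3: the spliced cover.} Take copies of $K$ indexed by $\Z_{2n}$. For every $i\in\Z_{2n}$ and $1\le k\le n$, splice $p_k$ in copy $i$ with $y_k$ in copy $i+2k-1$. Call the resulting cover $H$. Note that the shifts $2k-1$ run through the odd residues exactly once.

Let $f$ be an edge of $H$, and let $c$ be a hidden word with no defect outside $f$. We must show that $c=0$. Write $c^i$ for its restriction to copy $i$, regarded as a hidden word on $K$. If $f$ is unspliced, let $j$ be the copy that contains it. Otherwise let $j$ be the copy that supplied the edge $y_k$ to the splice that produced $f$.

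For $i\ne j$, all defects of $c^i$ lie on spliced edges, so by (\ref{star}) they lie in $P$. Suppose that $i+2k-1\ne j$. Then the splice at $p_k$ in copy $i$ does not involve $f$, and $c^{i+2k-1}$ has no defect at $y_k$. Therefore
\begin{equation}\label{pin}
\text{if $i+2k-1\ne j$, both values of $c^i$ on $p_k$ equal the value of $c^{i+2k-1}$ on $y_k$.}
\end{equation}

First let $i\ne j$ have the same parity as $j$. Then (\ref{pin}) applies to every $k$, so $c^i$ is valid. As $K$ is observable, $c^i=0$.

Next let $i$ have the opposite parity, and let $k$ be the unique index with $i+2k-1=j$. By (\ref{pin}) and the previous paragraph, both values of $c^i$ vanish on every $p_l$ with $l\ne k$. So $c^i$ has no defect outside $p_k$. If $p_k$ is removable, then $c^i=0$. If it is not, then all other edges at its two ends belong to $P$, and so carry the value zero. Since $\QQ$ is proper, both values on $p_k$ vanish too. Then $c^i$ is valid, and again $c^i=0$.

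Finally, since all other copies are zero, $c^j$ vanishes at every end of a spliced edge, except possibly an end of $f$. So $c^j$ has no defect outside a single edge of $K$, which is either the unspliced edge $f$ or some $y_k$. That edge is not in $P$, so it is removable, and $c^j=0$. \qed

\section{Minimal covers}

We now combine these results.

\subsection{Main theorem}

\named{Theorem}{minimal covers}
Let $\RR$ be a linear or group realization on a finite connected graph $G$, with competitors and minimality as defined in Section 2.1. The following are equivalent:
\begin{itemize}
\item[(1)] $\RR$ is observable, controllable, strictly trim and strictly proper.
\item[(2)] For every $g$ there is a connected cover $H$ of girth at least $g$ with the following property. For each edge $e$ of $G$ there is a list of vertex sets $U$ of $H$ such that each cut $\partial U$ consists of edges over $e$, each edge over $e$ lies in exactly two of the listed cuts, and the code $\CC_H$ of $\RR_H$ satisfies
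$$\SSS_{\partial U}\cong(\CC_H)_{|\A_U}/(\CC_H)_{:\A_U}.$$
\item[(3)] For every $g$ there is a connected cover $H$ of girth at least $g$, and of some degree $m$, such that every competitor of $\RR_H$ satisfies
$$\frac1m\sum_{\tilde e\text{ over }e}\sz{\SSS'_{\tilde e}}\ \ge\ \sz{\SSS_e}\qquad\text{for every edge $e$ of $G$.}$$
\item[(4)] Some connected cover of $\RR$ is minimal.
\end{itemize}

\pf If $G$ has no edges, all four statements hold trivially. Assume that it has an edge.

(1) $\Rightarrow$ (2). The product $\QQ=\RR\times\RR^\circ$ is observable, and is strictly proper by the strictness lemma. By the removable covers theorem it has a cover in which every edge is removable. Grid covers preserve this property and increase finite girth. So there is such a cover $K$ of girth at least $g$.

Let $H$ be a connected component of a grid cover of $K$. For each edge $f$ of $K$, the set of all edges of $H$ over $f$ is removable for $\QQ_H$, since a hidden word on a component extends by zero. For $x\in\Z_{L_f}$, let $U_{f,x}$ be the set of vertices of $H$ whose coordinate $f$ equals $x$. Only edges over $f$ change this coordinate, and each of them changes it by 1. Hence $\partial U_{f,x}$ consists of edges over $f$, and each edge over $f$ lies in exactly two of these cuts. The removable cuts lemma applies to each of them. For an edge $e$ of $G$, list the sets $U_{f,x}$ for all $f$ over $e$ and all $x$.

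(2) $\Rightarrow$ (3). Sum the inequality of the removable cuts lemma over the list for $e$, and divide by $2m$.

(3) $\Rightarrow$ (4). A competitor that is no larger on any edge, and is smaller on an edge over $e$, violates the inequality for $e$.

(4) $\Rightarrow$ (1). If $\RR_H$ is minimal, then every edge of $H$ is removable for $\RR_H$ and for $(\RR^\circ)_H$, by Section 4.1. Apply the descent lemma to $\RR$ and to $\RR^\circ$. \qed

If $G$ is cycle-free, then $H=G$, and by Section 3.1 condition (1) says that $\RR$ is trim and proper. Condition (2) becomes the state space theorem, and (3) says that every state space is minimal. We recover the ``minimal $\Leftrightarrow$ trim + proper'' theorem of \cite[Section 6.3]{F14}.

\medskip\noindent\textbf{Remarks}.
By Jensen's inequality, the cover in (3) minimizes $\sum_{\tilde e}\varphi(\sz{\SSS_{\tilde e}})$ for every convex nondecreasing $\varphi$. It also minimizes $\max_{\tilde e}\sz{\SSS_{\tilde e}}$. Thus the usual measures of state complexity, which in general order realizations differently \cite{KV}, have a common minimizer here. Over a finite field, the cut-set bound also holds for nonlinear realizations, so the covers in (2) are minimal among those as well.

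One case has an explicit cover. Suppose that the alphabets are $p$-groups, or vector spaces of characteristic $p$, and that every edge of $G$ is already removable for $\RR\times\RR^\circ$. Then the grid construction on $G$ with $L_f=p$ for all $f$ preserves removable sets. Indeed, the translates of a nonzero hidden word with no defects outside the preimage of $X$ generate a finite $p$-group, in which the $p$-group $\Gamma$ fixes a nonzero element. That element is pulled back from $G$, so $X$ is not removable. Hence a component of this cover, which is the mod-$p$ homology cover of $G$, is minimal.

For a linear realization on a single cycle, the implication (1) $\Rightarrow$ (4) is close to a familiar fact: a long tail-biting trellis built from a minimal convolutional encoder meets the cut-set bound (compare \cite{CFV}). The construction of Section 5 is what carries this over to graphs with many cycles.

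\subsection{Examples}

The first example shows that the cover cannot be dispensed with. The second shows that strictness cannot be dropped.

\named{Example 1}{a nonminimal realization with a minimal cover}
Let $G$ consist of two vertices $u,v$ joined by two edges, with binary states $s_1,s_2$. Impose $a=s_1=s_2$ at $u$, and $b=s_1+s_2$ at $v$, where $a$ and $b$ are symbols. Then $D_u=0$ and $D_v=\{00,11\}$, so $\RR$ is observable and strictly proper. The dual exchanges the roles of $u$ and $v$, so (1) holds.

The code is $\{(a,0)\}$, which needs no states, so $\RR$ is not minimal. Its connected double cover is a 4-cycle with code $b_1=b_2=a_1+a_2$. For any two adjacent vertices $U$, the projection of this code on $\A_U$ is $\F_2^2$ and the cross-section is zero. The cut-set bound is therefore tight on both pairs of opposite edges, and the double cover is minimal. \qed

\named{Example 2}{no minimal cover}
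On the same graph over $\F_3$, impose $a=s_1=s_2$ at $u$ and $s_1+s_2=0$ at $v$. This realization is trim, proper and observable. Hidden words of the dual satisfy $\hat s_1+\hat s_2=0$ at $u$ and $\hat s_1=\hat s_2$ at $v$, so it is also controllable. But these two hidden codes have total dimension 2, as do the state spaces. Hence $\RR$ is not strictly trim, and no connected cover of it is minimal. \qed

For parity-check realizations, the criterion becomes a statement about the matrix.

\named{Corollary}{parity-check realizations}
Let $\RR$ be the Tanner graph realization of a parity-check matrix over $\F$, and suppose that the Tanner graph is connected. Then $\RR$ has a minimal connected cover if and only if the rows are linearly independent and every set of $r\ge1$ rows involves at least $r+1$ columns.

\pf Every state space is $\F$, so a family $T$ may be identified with a set of edges. At a variable node $D_v=0$. At a check node that meets $k\ge1$ edges of $T$, we have $\dim D_v(T)=k-1$. Thus $\RR$ is observable and strictly proper. It is controllable if and only if the rows are independent \cite{FGL}.

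In the dual, a variable node that meets $k\ge1$ edges of $T$ contributes $k-1$ to the left side of (\ref{strict}). A check node contributes 1 if all its edges lie in $T$, and 0 otherwise. So (\ref{strict}) says that the checks with all edges in $T$ are fewer than the variables that meet $T$. This holds for all nonempty $T$ exactly when the condition on columns holds. \qed

If $r$ independent rows involve only $r$ columns, then those coordinates vanish on the code. So independent checks always suffice when no coordinate of the code is identically zero.

\section{Trimness and properness alone}

In this section we show that the original local conditions also characterize a form of minimality on every graph. We consider group realizations, which include linear realizations over finite fields.

Let $Z_\RR(H,\mathbf a)$ be the number of valid words of $\RR_H$ with symbols $\mathbf a$. Let $\RR'$ be any realization on $G$ with finite state sets and the same symbol spaces. We call it \emph{count-equivalent} to $\RR$ if, for some $\lambda>0$,
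$$Z_{\RR'}(H,\mathbf a)=\lambda^mZ_\RR(H,\mathbf a)$$
for all covers $H$, where $m$ is the degree of $H$, and all $\mathbf a$. This is the analogue of the equivalence of tensor networks on all contraction graphs, which Acuaviva et al.\ \cite{Ac} analyzed by geometric invariant theory. The next theorem is in the spirit of their minimal canonical form, but has an elementary proof.

\named{Theorem}{count-minimal $\Leftrightarrow$ trim + proper}
A group realization $\RR$ on a finite connected graph is trim and proper if and only if $|\SSS_e|\le|\SSS'_e|$ for every edge $e$ and every count-equivalent $\RR'$.

\pf If $\RR$ is not trim, then deleting an unused state changes no count. If $N=(\CC_v)_{:\SSS_e}\ne0$, merge $\SSS_e$ to $\SSS_e/N$. Let $u$ be the other end of $e$, and put $N'=N\cap(\CC_u)_{:\SSS_e}$. Given a valid word of a merged cover, every state in the coset on an edge over $e$ is allowed at the end over $v$. Those allowed at the end over $u$ form a coset of $N'$. So merging divides all counts by $|N'|^m$, and gives a smaller count-equivalent realization.

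Conversely, let $\RR$ be trim and proper, and fix $e$. The product $\mathcal P$ of $|\SSS_e|$ copies of $\RR$ and $|\SSS_e|$ copies of $\RR^\circ$ is trim. We build a cover by the method used for graph-cover pseudocodewords \cite{VK}. Let $m$ be a common multiple of the orders of the constraint codes of $\mathcal P$. Over each vertex, place $m$ local codewords of $\mathcal P$, each equally often. By trimness, each state occurs equally often at the two ends of each edge, so we can match ends with equal states. This gives a cover $H$ and a valid word of $\mathcal P_H$. On some edge $\tilde e$ over $e$, the state of this word lists all elements of $\SSS_e$ and of its dual group. Thus every state on $\tilde e$ occurs in a valid word of $\RR_H$, and likewise for the dual.

By (\ref{orth}), a hidden word of $\RR_H$ with no defect outside $\tilde e$ has a syndrome orthogonal to every dual state, and so is valid. Subtracting a valid word, we see that any word with symbols in $\CC_H$ and no defect outside $\tilde e$ is valid. Let $M(s,s')$ count such words with values $s$ and $s'$ at the head and tail of $\tilde e$. Since valid words map homomorphically onto $\SSS_e$, we have $M=\beta I$ for some $\beta>0$.

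Define $M'$ in the same way for a count-equivalent $\RR'$, again counting words with symbols in $\CC_H$. Let $w$ be the indicator function of $\tilde e$. The traces of $M^n$ and $(M')^n$ count the valid words on the cyclic cover $H_{w,n}$ whose symbols lie in $(\CC_H)^n$. Therefore
$$\operatorname{tr}(M')^n=\lambda^{mn}\operatorname{tr}M^n=|\SSS_e|\,(\lambda^m\beta)^n\qquad(n\ge1).$$
These power sums determine the nonzero eigenvalues of $M'$ with their multiplicities. So $\lambda^m\beta$ has multiplicity $|\SSS_e|$, and $|\SSS'_e|\ge|\SSS_e|$. \qed

\section{Conclusion}

The ``minimal $\Leftrightarrow$ trim + proper'' theorem is the cycle-free case of a theorem that holds on all finite connected graphs. Failures of observability, controllability, strict trimness and strict properness are the only obstructions to minimality that persist in every finite cover.

The covers of Section 5 are very large, and it would be useful to know the least degree of a minimal cover, and whether random covers are ever minimal with high probability when there are many cycles. We have also not determined which group realizations have a cover that is minimal among group realizations only. Our conditions are sufficient for this, but the proof of their necessity uses competitors without group structure.

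\end{document}
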